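# THE LEAST TOLERANCE FOR NEAR (C,ε)-SUBCONVEXLIKENESS AT ALL REFERENCE POINTS IN COERCIVE VECTOR OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the least ε for which a nonconvex vector optimization problem in locally convex spaces is nearly (C,ε)-subconvexlike at every reference point. The co-radiant set C is the sum of a convex set P and the ordering cone. Weighted sums are assumed to have weakly compact sublevel sets on P and on the outcome set. Let γ measure the gaps among the optimal outcomes of the weighted-sum problems relative to the corresponding faces of P, and let s be the supremum of the Minkowski asymmetries of these faces. If s is finite, the least tolerance lies between (1+1/s)γ and (1+s)γ, and neither constant can be improved. For centrally symmetric faces it equals 2γ, which gives an exact criterion of Sach's type. For constrained problems, the same threshold decides whether Lagrangian multipliers characterize (C,ε)-efficiency at all reference points and right-hand sides.

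**Key words:** *near (C,ε)-subconvexlikeness, co-radiant set, Minkowski asymmetry, Lagrangian multiplier theorem*

**Mathematics Subject Classification:** *90C29, 90C46, 52A07*

## 1 Introduction

Multiplier theorems in vector optimization usually rest on some convexity of the outcome set $B$. Near cone-subconvexlikeness [15] only asks that $\operatorname{clcone}(B+K)$ be convex, where $K$ is the ordering cone. Sach [11] proved that
$$\operatorname{clcone}(B+K)\text{ is convex}\iff \operatorname{co}B\subseteq \operatorname{clcone}(B+K).$$
For approximate solutions one replaces $K$ by a multiple $C(\varepsilon)=\varepsilon C$ of a co-radiant set [7]. The resulting notion, near $(C,\varepsilon)$-subconvexlikeness, is the main hypothesis of the multiplier theorems in [3, 6, 14].

Tang and Gao [14] asked whether Sach's criterion survives this replacement. For convex $C$ they showed that it does when $0\in\operatorname{cl}C(\varepsilon)$, and that it fails in general. Their condition makes $\operatorname{cl}C(\varepsilon)$ a cone, so a genuine tolerance was left without a criterion. They also gave a two-point set that satisfies the hypothesis for $\varepsilon=1$ but not for $\varepsilon=0$. Which nonconvex problems can a tolerance repair in this way, and how large must it be?

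The hypothesis is imposed on $B-\bar y$, where $\bar y$ is the unknown solution. We therefore require it at every reference point $\bar y$. The admissible tolerances then form a half-line, possibly empty, with endpoint $\varepsilon^*$. We do not characterize the property at a single reference point, where no such threshold exists (Example 3.1).

This paper has three parts. First, for $C=P+K$ with $P$ convex, under the coercivity assumption of Definition 2.2 and for $s<\infty$, we prove
$$\Big(1+\frac1s\Big)\gamma\le\varepsilon^*\le(1+s)\gamma .\tag{1.1}$$
Here $\gamma$ depends only on ties in weighted-sum problems, measured against the faces of $P$, and $s$ is the supremum of the asymmetries of these faces. The dimension does not enter. When the faces are centrally symmetric, as they always are for two objectives, (1.1) is an identity. Second, we show that both constants are optimal. Third, we show that $\varepsilon^*$ is the exact threshold for a Lagrangian characterization of approximate efficiency. As an application, one tolerance set serves all bounded multiobjective integer programs with given constraint and objective matrices.

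The closest earlier results on convexity of Minkowski sums concern compact sets without an order. Schneider [13] proved that $B+n\operatorname{co}B$ is convex in $\mathbb R^n$; see [2] for a survey and [8] for pairs of polytopes. We recover his theorem from (1.1). For planar sets, Meyer [9] studies convexification through face lengths and Hausdorff distances to convex hulls, and $\gamma$ is a quantity of that kind. The case $P=\{0\}$ of (1.1) is an analogue of the characterization of convex functions by the minimizers of their linear perturbations [12].

## 2 Preliminaries

Let $E$ be a real locally convex Hausdorff space with dual $E^*$. We write $\operatorname{co}$, $\operatorname{clcone}$ and $\operatorname{ri}$ for the convex hull, the closed cone hull and the relative interior. For a cone $K$, the sets $K^+$ and $K^{+i}$ consist of the continuous functionals that are nonnegative on $K$ and positive on $K\setminus\{0\}$, respectively. The unit simplex of $\mathbb R^n$ is $\Delta_n$, and $\mathbf 1=(1,\dots,1)$. Inequalities in $\mathbb R^n$ are coordinatewise, and $\inf\emptyset=\infty$.

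**Definition 2.1** ([6, 7])**.** A set $C$ is co-radiant if $\alpha C\subseteq C$ for all $\alpha>1$. For $\varepsilon>0$ put $C(\varepsilon)=\varepsilon C$. A set $B$ is nearly $(C,\varepsilon)$-subconvexlike if $\operatorname{clcone}(B+C(\varepsilon))$ is convex.

Fix a nonempty set $W\subseteq E^*$ of weights that is closed under addition and under multiplication by positive numbers. Put
$$K=\{y\in E: u(y)\ge0,\ \forall u\in W\}.$$
Every closed convex cone $K$ with $K^{+i}\ne\emptyset$ arises from $W=K^{+i}$. The choice $W=E^*$ gives $K=\{0\}$.

**Definition 2.2.** A nonempty set $M\subseteq E$ is $W$-coercive if $\{y\in M:u(y)\le r\}$ is weakly compact for all $u\in W$ and $r\in\mathbb R$. In this case we write
$$h_M(u)=\min_{y\in M}u(y),\qquad M_u=\{y\in M:u(y)=h_M(u)\}.$$

**Lemma 2.3.** *Let $M$ and $N$ be $W$-coercive.*

(i) *$M+\varepsilon N$ is $W$-coercive for each $\varepsilon\ge0$.*

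(ii) *If $x\notin M+K$, there are $u_1,\dots,u_n\in W$ such that $\max_j u_j(y-x)>1$ for all $y\in M+K$.*

(iii) *Let $u_1,\dots,u_n\in W$, $\pi=(u_1,\dots,u_n)$ and $u_\lambda=\sum_j\lambda_ju_j$. On $\Delta_n$, the function $\lambda\mapsto h_M(u_\lambda)$ is continuous, and $\lambda\mapsto\pi(M_{u_\lambda})$ is upper semicontinuous with nonempty compact values.*

*Proof.* (i): We may take $\varepsilon>0$. Each $u\in W$ is bounded below on $M$ and $N$. So the pairs $(y,y')\in M\times N$ with $u(y+\varepsilon y')\le r$ form a weakly closed subset of a product of two weakly compact sublevel sets. Their image under $(y,y')\mapsto y+\varepsilon y'$ is weakly compact.

(ii): Fix $u_1\in W$ and let $M_1=\{y\in M:u_1(y-x)\le1\}$. For $y\in M_1$ we have $x-y\notin K$, so $u(y-x)>1$ for some $u\in W$. Finitely many of these open half-spaces cover $M_1$. This gives the inequality on $M$, and hence on $M+K$.

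(iii): Fix $y_0\in M$ and put $r=\max_ju_j(y_0)$. Every $y\in M_{u_\lambda}$ satisfies $\min_ju_j(y)\le u_\lambda(y)\le r$. So $y$ lies in the weakly compact set $M'=\bigcup_j\{y\in M:u_j(y)\le r\}$. Thus $\pi(M_{u_\lambda})$ is the set of minimizers of $\langle\lambda,\cdot\rangle$ on the fixed compact set $\pi(M')$, and Berge's maximum theorem applies. □

**Remark 2.4.** We shall consider sets $C=P+K$ with $P$ convex and $W$-coercive. Such a set is co-radiant if $P\subseteq K$, although the proofs do not use this inclusion. Any nonempty weakly compact convex $P$ is allowed.

In $\mathbb R^m$, every nonempty closed convex co-radiant set $C$ with $K=\operatorname{clcone}C$ pointed has this form. Indeed, $C+K=C$, and we may take $P=C$ and $W=\operatorname{int}K^+$. For these weights, every nonempty closed set contained in a translate of $K$ is $W$-coercive.

**Definition 2.5.** The Minkowski asymmetry of a nonempty weakly compact convex set $Q$ is
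$$s(Q)=\inf\{\sigma\ge1:\ c-Q\subseteq\sigma(Q-c)\text{ for some }c\in Q\}.$$

The Minkowski–Radon theorem states that $s(Q)\le\dim Q$ if $1\le\dim Q<\infty$; see [5].

**Lemma 2.6.** *Let $Q$ be nonempty, weakly compact and convex.*

(i) *If $s(Q)\le\sigma<\infty$, there is $c\in Q$ with $c-Q\subseteq\sigma(Q-c)$. In particular, $s(Q)=1$ if and only if $Q$ is centrally symmetric. Every such $c$ satisfies*
$$c+\frac1{1+\sigma}(Q-Q)\subseteq Q\subseteq c+\frac{\sigma}{1+\sigma}(Q-Q).\tag{2.1}$$

(ii) *If $Q$ is not a singleton and contains a translate of $-\rho Q$, where $\rho>0$, then $\rho\le1/s(Q)$.*

*Proof.* (i): For $\tau>\sigma$, the sets $\{c\in Q:c+(c-Q)/\tau\subseteq Q\}$ are nonempty, weakly compact and nested. A common point $c$ satisfies $q':=c+(c-q)/\sigma\in Q$ for every $q\in Q$. Now (2.1) follows from the identities
$$c+\frac{p-q}{1+\sigma}=\frac{p+\sigma q'}{1+\sigma},\qquad q-c=\frac{\sigma}{1+\sigma}(q-q').$$

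(ii): Let $x-\rho Q\subseteq Q$. Comparing widths gives $\rho\le1$. The point $c=x/(1+\rho)$ lies between $q$ and $x-\rho q$ for any $q\in Q$, so $c\in Q$. Moreover, $c+\rho(c-Q)\subseteq Q$. Hence $s(Q)\le1/\rho$. □

We also need the Gale–Nikaido–Debreu lemma.

**Lemma 2.7** ([1])**.** *Let $\zeta:\Delta_n\rightrightarrows\mathbb R^n$ be upper semicontinuous with nonempty compact convex values. Suppose that $\langle\lambda,\xi\rangle\le0$ whenever $\xi\in\zeta(\lambda)$. Then there are $\lambda\in\Delta_n$ and $\xi\in\zeta(\lambda)$ with $\xi\le0$.*

## 3 Characterizations of the Least Tolerance

In this section $B$ and $P$ are $W$-coercive, $P$ is convex, and $C=P+K$. Put
$$\Omega_\varepsilon=B+\varepsilon P+K,\qquad \varepsilon^*=\inf\{\varepsilon\ge0:\Omega_\varepsilon\text{ is convex}\}.$$
Then $\Omega_\varepsilon=B+C(\varepsilon)$ for $\varepsilon>0$. The set $\Omega_\varepsilon$ is convex if and only if it contains $\operatorname{co}B+\varepsilon P$.

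**Theorem 3.1.** *The set $\Omega_\varepsilon$ is convex if and only if $\varepsilon\ge\varepsilon^*$. If some $e\in K$ satisfies $u(e)>0$ for all $u\in W$, then for $\varepsilon>0$ the following are equivalent:*

(a) *$\varepsilon\ge\varepsilon^*$;*

(b) *$B-x$ is nearly $(C,\varepsilon)$-subconvexlike for every $x\in E$;*

(c) *for every $x\notin\Omega_\varepsilon$ there is $u\in W$ with $u(x)<h_B(u)+\varepsilon h_P(u)$.*

*Proof.* For $\delta>\varepsilon$ we have $\Omega_\delta=\Omega_\varepsilon+(\delta-\varepsilon)P$, so convexity passes to larger tolerances.

Conversely, let $\Omega_\delta$ be convex for all $\delta>\varepsilon$, and let $x=a+\varepsilon p$ with $a\in\operatorname{co}B$ and $p\in P$. Write $a+\delta p=b_\delta+\delta p_\delta+k_\delta$ with $b_\delta\in B$, $p_\delta\in P$, $k_\delta\in K$. For $u\in W$,
$$u(b_\delta+\varepsilon p_\delta-x)\le(\delta-\varepsilon)\big(u(p)-h_P(u)\big).$$
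The right side tends to $0$ as $\delta\downarrow\varepsilon$. By Lemma 2.3(ii), $x\in\Omega_\varepsilon$. This proves the first assertion, and (a)⇒(b) follows.

(b)⇒(c): Let $x\notin\Omega_\varepsilon$, and take $u_1,\dots,u_n$ from Lemma 2.3(ii) with $M=B+\varepsilon P$. Choose $\tau>0$ with $\tau u_j(e)\le1$ for all $j$. Then $\max_ju_j\ge0$ on the convex cone $\operatorname{clcone}(\Omega_\varepsilon-x-\tau e)$. Its image under $(u_1,\dots,u_n)$ therefore misses $-\operatorname{int}\mathbb R^n_+$. Separation in $\mathbb R^n$ gives a convex combination $u$ of the $u_j$ with $u(y)\ge u(x)+\tau u(e)$ for all $y\in\Omega_\varepsilon$.

(c)⇒(a): By (c), $\Omega_\varepsilon$ is an intersection of half-spaces. □

**Definition 3.2.** The gap $\gamma$ of $B$ relative to $P$ is the infimum of all $t\ge0$ such that
$$\operatorname{co}B_u\subseteq B+t(P_u-P_u)+K,\qquad\forall u\in W.\tag{3.1}$$
The face asymmetry of $P$ is $s=\sup_{u\in W}s(P_u)$.

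Applying $u$ shows that $B$ may be replaced by $B_u$ on the right of (3.1). So $\gamma$ depends on $B$ only through the optimal outcomes of the weighted-sum problems. A weight with a unique optimal outcome imposes no condition.

**Theorem 3.3.** *If $s<\infty$, then*
$$\Big(1+\frac1s\Big)\gamma\le\varepsilon^*\le(1+s)\gamma .$$

*Proof.* For each $u\in W$, let $c_u\in P_u$ be given by Lemma 2.6(i) with $Q=P_u$ and $\sigma=s$.

We begin with the lower bound. If $\varepsilon>0$ and $\Omega_\varepsilon$ is convex, then
$$\operatorname{co}B_u+\varepsilon c_u\subseteq B+C(\varepsilon),\qquad\forall u\in W.\tag{3.2}$$
For $a\in\operatorname{co}B_u$, write $a+\varepsilon c_u=b+\varepsilon p+k$ with $b\in B$, $p\in P$, $k\in K$. The value of $u$ on the left is $h_B(u)+\varepsilon h_P(u)$, which forces $p\in P_u$. By (2.1),
$$a=b+\varepsilon(p-c_u)+k\in B+\frac{\varepsilon s}{1+s}(P_u-P_u)+K.$$
Hence (3.2) implies $(1+1/s)\gamma\le\varepsilon$.

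For the upper bound, let $\gamma<t<\infty$. We show that $\Omega_{(1+s)t}$ is convex. After replacing $P$ by $(1+s)tP$, we may assume that (3.1) holds with $t=1/(1+s)\le1/2$. We must then prove that $\operatorname{co}B+P\subseteq\Omega_1$.

Suppose that $x\in(\operatorname{co}B+P)\setminus\Omega_1$. By Lemma 2.3(ii), there are $u_1,\dots,u_n\in W$ with
$$\max_ju_j(b+p-x)>1,\qquad\forall b\in B,\ \forall p\in P.\tag{3.3}$$
Define $\pi$ and $u_\lambda$ as in Lemma 2.3(iii). We write $B_\lambda,P_\lambda,c_\lambda$ for the objects indexed by $u_\lambda$.

*Step 1. We replace the centers $c_\lambda$ by a continuous choice.* By Lemma 2.3(iii), each $\mu\in\Delta_n$ has a relatively open neighborhood $O_\mu$ such that, for $\lambda\in O_\mu$,
$$\pi(P_\lambda)\subseteq\pi(P_\mu)+[-\tfrac12,\tfrac12]^n,\qquad u_\lambda(c_\mu)\le h_P(u_\lambda)+\tfrac12 .$$
Take a finite subcover $(O_{\mu_i})$ and a subordinate continuous partition of unity $(\varphi_i)$. Put $c(\lambda)=\sum_i\varphi_i(\lambda)c_{\mu_i}$. Then
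$$u_\lambda(c(\lambda))\le h_P(u_\lambda)+\tfrac12 .\tag{3.4}$$

We claim that for all $p,q\in P_\lambda$ there is $r\in P$ with
$$\pi(r)\le\pi\big(c(\lambda)+t(p-q)\big)+\tfrac12\mathbf 1.\tag{3.5}$$
For each $i$ with $\varphi_i(\lambda)>0$, choose $p_i,q_i\in P_{\mu_i}$ with $\|\pi(p_i-p)\|_\infty\le\frac12$ and $\|\pi(q_i-q)\|_\infty\le\frac12$. By (2.1), $c_{\mu_i}+t(p_i-q_i)\in P$. Since $P$ is convex,
$$r=\sum_i\varphi_i(\lambda)\big(c_{\mu_i}+t(p_i-q_i)\big)\in P.$$
This point satisfies (3.5), because $t\le1/2$.

*Step 2. We find an equilibrium weight.* Define
$$\zeta(\lambda)=\operatorname{co}\pi(B_\lambda)+\pi(c(\lambda)-x)-\tfrac12\mathbf 1 .$$
By Lemma 2.3(iii), $\zeta$ is upper semicontinuous with nonempty compact convex values. For $\xi\in\zeta(\lambda)$, (3.4) and $x\in\operatorname{co}B+P$ give
$$\langle\lambda,\xi\rangle\le h_B(u_\lambda)+h_P(u_\lambda)-u_\lambda(x)\le0 .$$
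By Lemma 2.7, there are $\lambda\in\Delta_n$ and $a\in\operatorname{co}B_\lambda$ with
$$\pi(a+c(\lambda)-x)\le\tfrac12\mathbf 1.\tag{3.6}$$

*Step 3. We round $a$ to a point of $B$.* By (3.1), $a=b+t(p-q)+k$ with $b\in B$, $p,q\in P_\lambda$ and $k\in K$. Take $r$ as in (3.5). Since $\pi(k)\ge0$, (3.6) yields
$$\pi(b+r-x)\le\pi(a+c(\lambda)-x)-\pi(k)+\tfrac12\mathbf 1\le\mathbf 1 .$$
This contradicts (3.3). □

For symmetric faces we obtain an exact criterion. The center of a face takes the place that the vertex of the cone has in Sach's criterion.

**Corollary 3.4.** *Suppose that each $P_u$, $u\in W$, is symmetric about a point $c_u$. Then $\varepsilon^*=2\gamma$, and for $\varepsilon>0$,*
$$B+C(\varepsilon)\text{ is convex}\iff\operatorname{co}B_u+\varepsilon c_u\subseteq B+C(\varepsilon),\quad\forall u\in W.$$

*Proof.* Here $s=1$, so $\varepsilon^*=2\gamma$. Convexity implies the inclusions. Conversely, we proved above that (3.2) implies $2\gamma\le\varepsilon$, and Theorem 3.1 applies. □

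**Remark 3.5.** (i) Corollary 3.4 applies if $P$ is a zonotope, that is, a finite sum of segments, or an ellipsoid of any dimension. It applies to every $P$ if $E=\mathbb R^2$ and $0\notin W$. For the example $B=\{(-1,0),(0,-1)\}$, $C=\Delta_2+\mathbb R^2_+$ of [14], it gives $\gamma=1/2$ and $\varepsilon^*=1$.

(ii) If every $P_u$ is a singleton, as for $C=q+K$, then $\gamma$ is $0$ or $\infty$. Thus $B+C(\varepsilon)$ is convex for some $\varepsilon>0$ only if $B+K$ is already convex. A tolerance set can convexify only through its flat faces.

The Minkowski–Radon theorem gives the following consequence of Theorem 3.3.

**Corollary 3.6.** *If $E=\mathbb R^m$, $m\ge2$ and $0\notin W$, then $\frac m{m-1}\gamma\le\varepsilon^*\le m\gamma$. In particular, $B+C(\varepsilon)$ is convex for some $\varepsilon>0$ if and only if $\gamma<\infty$.*

We next show that the face asymmetry gives the optimal upper constant for each individual polytope.

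**Theorem 3.7.** *Let $W\subseteq K^{+i}$, and let $P$ be a polytope such that some $P_u$, $u\in W$, is not a singleton.*

(i) *There is a compact set $B$ with $\varepsilon^*=(1+s)\gamma=1$. Hence $\varepsilon^*=2\gamma$ holds for all compact $B$ if and only if all faces $P_u$, $u\in W$, are centrally symmetric.*

(ii) *If $P=P_v$ for some $v\in W$, there is a compact set $B$ with $\gamma=1$ and $\varepsilon^*=1+1/s$.*

*Proof.* We use the cancellation law for compact convex sets: $Q_1+Q_3\subseteq Q_2+Q_3$ implies $Q_1\subseteq Q_2$. Translating $P$ does not change $\gamma$, $s$ or $\varepsilon^*$.

Choose $w\in W$ such that $Q=P_w$ is not a singleton and $s(Q)=s$. By Lemma 2.6(i), we may assume that $-Q\subseteq sQ$. Then $0\in\operatorname{ri}Q$ and $h_P(w)=0$.

(i): Put $R=1+s$, $\tau=R^{-2}$ and $H=-\operatorname{ri}Q$. Then $\operatorname{cl}H\subseteq\operatorname{ri}(RQ)$. Define the compact set
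$$B=(RQ\setminus H)\cup\bigcup_p\big((1-\tau)RP+\tau Rp\big)\subseteq RP,$$
where $p$ runs over the vertices of $P$ outside $Q$. We claim that
$$RP_u\subseteq(B\cap RP_u)+R^{-1}(P_u-P_u),\qquad\forall u\in W.\tag{3.7}$$
Let $a\in RP_u$.

Case 1. $P_u$ has a vertex $p\notin Q$. Then $b=(1-\tau)a+\tau Rp$ lies in $B\cap RP_u$, and $a-b\in R^{-1}(P_u-P_u)$.

Case 2. $P_u\subseteq Q$ and $a\notin H$. Then $a\in B$.

Case 3. $P_u\subseteq Q$ and $a\in H$. Since $H\subseteq\operatorname{ri}(RQ)$, we have $P_u=Q$. Suppose that $a+R^{-1}(Q-Q)\subseteq H$. By compactness, $a+\theta(Q-Q)\subseteq-Q$ for some $\theta\in(1/R,1)$. Cancellation gives $a+\theta Q\subseteq-(1-\theta)Q$. Lemma 2.6(ii) then gives $\theta/(1-\theta)\le1/s$, that is, $\theta\le1/R$, a contradiction. So the convex set $a+R^{-1}(Q-Q)$ meets the relative boundary of $H$, which lies in $B\cap RQ$.

This proves (3.7). It follows that $B_u=B\cap RP_u$ and $\gamma\le1/R$.

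Now let $0<\varepsilon<1$. We have $0\in\operatorname{co}B+\varepsilon P$. Suppose that $0=b+\varepsilon p+k$ with $b\in B$, $p\in P$, $k\in K$. Applying $w$ gives $k=0$, $p\in Q$ and $b\in RQ\setminus H$. But $b=-\varepsilon p\in H$. Hence $\Omega_\varepsilon$ is not convex, and $1\le\varepsilon^*\le(1+s)\gamma\le1$.

(ii): Here $v$ vanishes on $P$, and $w$ vanishes on $Q$ and is positive on $P\setminus Q$. Put $L=\operatorname{span}P$, $H=\operatorname{ri}(Q-Q)$ and $\varepsilon=1+1/s$. No translate of $-\varepsilon Q$ lies in $H$. Otherwise $x-\varepsilon'Q\subseteq Q-Q$ for some $x$ and some $\varepsilon'>\varepsilon$, so $x-(\varepsilon'-1)Q\subseteq Q$, contrary to Lemma 2.6(ii).

Let $T=\operatorname{cone}P$. This polyhedral cone has lineality space $\operatorname{span}Q=T\cap\ker w$. Define
$$U=\{y\in T:\ (y-T)\cap\operatorname{span}Q\subseteq\operatorname{span}Q,\ \ \|\rho y\|_Q+Nw(y)<1\},$$
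where $\rho:L\to\operatorname{span}Q$ is a linear projection, $\|\cdot\|_Q$ is the norm on $\operatorname{span}Q$ with unit ball $Q-Q$, and $N>0$ will be chosen below. The first condition holds automatically, so $U$ is the bounded, relatively open subset of $T$ given by $f(y):=\|\rho y\|_Q+Nw(y)<1$. Choose $R$ so large that $RP$ contains $\operatorname{cl}U$, and put $B=RP\setminus U$.

We have $B_w=RQ\setminus H$ and $0\in\operatorname{co}B_w$. Since $K\cap\ker w=\{0\}$, this gives $\gamma\ge1$.

It remains to prove that $B+\varepsilon P=(R+\varepsilon)P$ for large $N$. Suppose that $x\in(R+\varepsilon)P$ and that $x-\varepsilon P$ misses $B$. The convex set $J=(x-\varepsilon P)\cap T$ meets $U$ and misses $\{y\in T:f(y)=1\}\subseteq B$. Hence $J\subseteq U$. Since $x\in T$ and $-Q\subseteq T$, we have $x-\varepsilon Q\subseteq J$. Therefore $\rho x-\varepsilon Q\subseteq H$, which is impossible. So the equality holds, in fact for every $N>0$, and
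$$\varepsilon^*\le1+1/s\le(1+1/s)\gamma\le\varepsilon^*.\qquad\square$$

Both parts apply to $C=\Delta_m+\mathbb R^m_+$ with $W=\operatorname{int}\mathbb R^m_+$, for which $s=m-1$. So both constants in Corollary 3.6 are attained.

**Remark 3.8.** Without the assumption $s<\infty$, a finite gap need not give a finite tolerance. Let $e_1,\dots,e_m$ be the unit vectors of $\mathbb R^m$. The set $\{e_1,\dots,e_m\}+\varepsilon\Delta_m+\mathbb R^m_+$ is not convex for $\varepsilon<m-1$, since it misses $\frac{1+\varepsilon}m\mathbf 1$. In the $\ell^2$-sum of the spaces $\mathbb R^m$, let $K$ be the nonnegative cone, $W=K^{+i}$, and
$$B=\prod_m2^{-m}\{e_1,\dots,e_m\},\qquad P=\prod_m2^{-m}\Delta_m .$$
Both sets are compact and $B_u\subseteq P_u$, so $\gamma\le1$. Projecting onto each factor shows that $\varepsilon^*=\infty$.

**Remark 3.9.** Take $W=E^*$ and $P=\operatorname{cl}\operatorname{co}B$, so that $K=\{0\}$ and $P$ itself is one of the faces $P_u$. If $B\subseteq\mathbb R^n$ is compact, Carathéodory's theorem gives $\gamma\le n/(n+1)$, while $s\le n$. Hence $\varepsilon^*\le n$, which is Schneider's theorem [13]. If $B$ is weakly compact in a Banach space, then so is $P$, and $\gamma\le1$. Thus $B+(1+s)P$ is convex whenever $s<\infty$, whatever the dimension.

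The last example of this section explains why all reference points are used. At a single one, the admissible tolerances can form any nonempty closed set.

**Example 3.1.** Let $K=\{(w,t)\in\mathbb R^2\times\mathbb R:|w|\le t\}$ and $C=(0,1)+K$. Let $S$ be nonempty and relatively closed in $(0,\infty)$. Let $B$ consist of the origin, the circles
$$\{(w,\tau^2):|w|=(1+\tau)^2\},\qquad\tau>0,$$
and the points $\big((1+\alpha)(1+\beta)e_1,\alpha\beta\big)$ with $0<\alpha<\beta$ and $(\alpha,\beta)\cap S=\emptyset$.

Fix $\varepsilon>0$, put $\rho=1+1/\varepsilon$, and let $U$ be the closed unit disc. Then $\operatorname{clcone}(B+C(\varepsilon))$ is the cone over $\Sigma\times\{1\}$, where
$$\Sigma=\operatorname{cl}\bigcup_{(w,t)\in B}\operatorname{co}\Big(U\cup\Big\{\frac w{t+\varepsilon}\Big\}\Big).$$
The set $\Sigma$ is bounded because $S\ne\emptyset$. We have the identity
$$\rho-\frac{(1+\alpha)(1+\beta)}{\alpha\beta+\varepsilon}=\frac{(\varepsilon-\alpha)(\varepsilon-\beta)}{\varepsilon(\alpha\beta+\varepsilon)} .$$
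Taking $\alpha=\beta=\tau$ shows that the circles contribute exactly $\rho U$. If $\varepsilon\in S$, the other points add nothing, so $\Sigma=\rho U$. If $\varepsilon\notin S$, then $\Sigma=\rho U\cup\operatorname{co}(U\cup\{re_1\})$ for some $r>\rho>1$, which is not convex. So, for $\varepsilon>0$, the set $B$ is nearly $(C,\varepsilon)$-subconvexlike exactly when $\varepsilon\in S$.

## 4 Lagrangian Multiplier Theorems at and above the Least Tolerance

Let $Y$ and $Z$ be real locally convex Hausdorff spaces. From now on $K\subseteq Y$ and $D\subseteq Z$ are closed convex cones, with $K\neq\{0\}$ and $K^{+i}\ne\emptyset$. Let $C=P+K$, where $P\subseteq K$ is convex and $K^{+i}$-coercive. For set-valued maps $F:A\rightrightarrows Y$ and $G:A\rightrightarrows Z$ and for $z\in Z$, consider
$$(VP_z)\qquad\min_{x\in V_z}F(x),\qquad V_z=\{x\in A:G(x)\cap(z-D)\ne\emptyset\}.$$

We apply Section 3 to $E=Y\times Z$, the weights $W=K^{+i}\times D^+$ and the convex set $P\times\{0\}$. These weights determine the cone $K\times D$. We assume that
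$$B=\bigcup_{x\in A}F(x)\times G(x)$$
is $W$-coercive. This holds, for instance, if $A$ is compact and $F,G$ are upper semicontinuous with nonempty compact values.

For $u=(y^*,z^*)$, the set $B_u$ consists of the outcomes that minimize the Lagrangian. Since $y^*$ is strictly positive, $P_{y^*}$ is the set of minimizers of $y^*$ on $C$. So $s=\sup_{y^*\in K^{+i}}s(P_{y^*})$ does not depend on the constraints. Moreover,
$$\Omega_\varepsilon=\{(y,z):y\in F(V_z)+C(\varepsilon)\},\qquad\varepsilon>0.\tag{4.1}$$

**Theorem 4.1.** *For $\varepsilon>0$ the following are equivalent:*

(a) *$\varepsilon\ge\varepsilon^*$;*

(b) *$(F-y)\times(G-z)$ is nearly $((C,\varepsilon)\times D)$-subconvexlike on $A$ for every $(y,z)\in Y\times Z$, that is, $\operatorname{clcone}(B-(y,z)+C(\varepsilon)\times D)$ is convex;*

(c) *for every $(y,z)\in Y\times Z$, the condition*
$$(F(V_z)-y)\cap-C(\varepsilon)=\emptyset\tag{4.2}$$
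*holds if and only if some $(y^*,z^*)\in K^{+i}\times D^+$ satisfies*
$$\min_{(f,g)\in B}\{\langle y^*,f-y\rangle+\langle z^*,g-z\rangle\}+\varepsilon\min_{q\in C}\langle y^*,q\rangle>0.\tag{4.3}$$

*If $s<\infty$, these statements hold for $\varepsilon\ge(1+s)\gamma$ and fail for $\varepsilon<(1+1/s)\gamma$. In particular, for $Y=\mathbb R^m$ with $m\ge2$ they hold for $\varepsilon\ge m\gamma$, and for $Y=\mathbb R^2$ they hold exactly when $\varepsilon\ge2\gamma$.*

*Proof.* By (4.1), condition (4.2) says that $(y,z)\notin\Omega_\varepsilon$, and this always follows from (4.3). The equivalence is therefore Theorem 3.1 with $e=(k,0)$, $k\in K\setminus\{0\}$. The bounds follow from Theorem 3.3, since $s\le m-1$ when $Y=\mathbb R^m$. □

When $y\in F(V_z)$ and $0\notin C$, condition (4.2) is $(C,\varepsilon)$-efficiency in the sense of [7]. The same $\varepsilon$ appears in (4.2) and (4.3), so no tolerance is lost. We now turn to proper efficiency.

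**Definition 4.2** ([3, 6])**.** Let $\bar x\in V_0$ and $\bar y\in F(\bar x)$. The pair $(\bar x,\bar y)$ is a $(C,\varepsilon)$-Benson proper efficient element of $(VP_0)$ if
$$\operatorname{clcone}(F(V_0)-\bar y+C(\varepsilon))\cap-K=\{0\}.$$

This agrees with the definition used in [14] when $\operatorname{cone}C=K$.

**Theorem 4.3.** *Assume that*

(I) *$\varepsilon>0$ and $\varepsilon\ge\varepsilon^*$, for which $s<\infty$ and $\varepsilon\ge(1+s)\gamma$ suffice;*

(II) *$K$ has a weakly compact base;*

(III) *$G(x)\cap-\operatorname{int}D\ne\emptyset$ for some $x\in A$ with $F(x)\neq\emptyset$.*

*If $(\bar x,\bar y)$ is a $(C,\varepsilon)$-Benson proper efficient element of $(VP_0)$, then there is $(y^*,z^*)\in K^{+i}\times D^+$ with*
$$\langle y^*,f+\varepsilon q-\bar y\rangle+\langle z^*,g\rangle\ge0,\qquad\forall(f,g)\in B,\ \forall q\in C.\tag{4.4}$$
*Moreover, there is a continuous linear operator $T:Z\to Y$ with $T(D)\subseteq K$ and*
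$$\operatorname{clcone}\Big(\bigcup_{x\in A}\big(F(x)+T(G(x))\big)-\bar y+C(\varepsilon)\Big)\cap-K=\{0\}.\tag{4.5}$$

*Proof.* By (I), $\Omega_\varepsilon$ is convex, and by (4.1) so is $F(V_0)+C(\varepsilon)$. The closed convex cone in Definition 4.2 misses $-\Theta$, where $\Theta$ is a weakly compact base of $K$. Strict separation gives $y^*\in K^{+i}$ that is nonnegative on this cone.

If $(y,z)\in\Omega_\varepsilon$ and $z\in-D$, then $(y,0)\in\Omega_\varepsilon$. Hence the convex set
$$\{(\langle y^*,y-\bar y\rangle,z):(y,z)\in\Omega_\varepsilon\}$$
misses the open convex set $(-\infty,0)\times(-\operatorname{int}D)$. So there is a nonzero $(\alpha,z^*)\in\mathbb R_+\times D^+$ with $\alpha\langle y^*,y-\bar y\rangle+\langle z^*,z\rangle\ge0$ on $\Omega_\varepsilon$. Assumption (III) excludes $\alpha=0$, and dividing by $\alpha$ gives (4.4).

Choose $k\in K$ with $\langle y^*,k\rangle=1$ and put $Tz=\langle z^*,z\rangle k$. By (4.4), $y^*$ is nonnegative on the closed cone hull in (4.5). It is negative on $-K\setminus\{0\}$, which proves (4.5). □

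**Remark 4.4.** Once $\Omega_\varepsilon$ is known to be convex, this separation argument is the standard one; compare [6, 14]. The new ingredient is the sufficient condition in (I). It involves only the minimizers of the Lagrangian and does not refer to $\bar y$.

We finish with a class of discrete problems for which $\gamma$ can be bounded without solving them. The Graver basis of a matrix $N\in\mathbb Z^{l\times n}$ is a finite set $\mathcal G=-\mathcal G\subseteq\mathbb Z^n\cap\ker N$ of nonzero vectors. Every $x\in\mathbb Z^n\cap\ker N$ is a sum of elements of $\mathcal G$ that lie in a common orthant with $x$ [4]. Zonotopes generated by edge directions were used in combinatorial optimization by Onn and Rothblum [10].

**Theorem 4.5.** *Let $N\in\mathbb Z^{l\times n}$ have Graver basis $\mathcal G$, and let $L\in\mathbb R^{m\times n}$. Put*
$$P=q+\sum_{g\in\mathcal G}[0,Lg],\qquad C=P+\mathbb R^m_+,$$
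*where $q$ is chosen so that $P\subseteq\mathbb R^m_+$. Let $d\in\mathbb Z^l$ be such that $X=\{x\in\mathbb Z^n_+:Nx=d\}$ is nonempty and finite. Then $L(X)-y$ is nearly $(C,\varepsilon)$-subconvexlike for all $y\in\mathbb R^m$ and all $\varepsilon\ge1$.*

*Proof.* Take $B=L(X)$ and $W=\operatorname{int}\mathbb R^m_+$. By Corollary 3.4 and Theorem 3.1, it suffices to show that $\gamma\le1/2$.

Fix $u\in W$. Let $X_u$ be the set of minimizers of $u\circ L$ on $X$, and let $S_u$ be the sum of the segments $[0,g]$ over all $g\in\mathcal G$ with $u(Lg)=0$. Then $S_u=-S_u$ and $P_u-P_u=2L(S_u)$. So it is enough to prove that $\operatorname{co}X_u\subseteq X_u+S_u$.

Given $x\in\operatorname{co}X_u$, choose a convex combination $x=\sum_i\theta_ix_i$, with $x_i\in X_u$ and $\theta_i>0$, that minimizes $\sum_i\theta_i|x_i|^2$. Write $x_j-x_1$ as a sum of elements of $\mathcal G$ from a common orthant. For each summand $g$, the points $x_1+g$ and $x_j-g$ lie coordinatewise between $x_1$ and $x_j$, so they belong to $X$. Since $x_1$ and $x_j$ are optimal, $u(Lg)=0$, and both points belong to $X_u$.

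If some $g$ occurred twice in the sum, then $\langle g,x_j-x_1\rangle\ge2|g|^2$, and hence
$$|x_1+g|^2+|x_j-g|^2<|x_1|^2+|x_j|^2 .$$
Moving the weight $\min\{\theta_1,\theta_j\}$ from each of $x_1,x_j$ to $x_1+g,x_j-g$ would contradict minimality. So the summands are distinct, and $x_j-x_1\in S_u$ for every $j$. By convexity, $x-x_1\in S_u$. □
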